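# Gain–loss pricing and hedging in multinomial trees with many trading dates: the spread at the critical level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a finite scenario tree, the gain–loss prices of the writer and the buyer are closest at the critical value of the gain–loss parameter, where they sometimes coincide. We determine how far apart they are when trading is frequent. The market is frictionless, with T periods of independent, identically distributed, finitely valued returns in the Black–Scholes scaling and with non-zero drift. For any number of stocks and any Lipschitz European pay-off, the two critical prices are the Black–Scholes price plus and minus $(K+o(1))T^{-1/4}$, and we identify $K$. With one stock and at least three branches, $K>0$ for every non-affine such pay-off. For one stock and convex Lipschitz pay-offs we also give price formulas and nearly optimal hedges, with error bounds that are uniform over all parameter values from the critical one upwards.

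## 1. Introduction

In an incomplete market, absence of arbitrage confines the price of a claim only to an interval. Adding trading dates does not close this interval. In multinomial trees its end points tend to the solutions of a Black–Scholes–Barenblatt equation [10].

Pınar, Salih and Camcı [11], building on Bernardo and Ledoit [1], narrow the interval by letting a hedger accept any final position whose expected gain is at least λ times its expected loss. The interval shrinks as λ decreases to a critical level $\lambda^*$, below which the market itself offers a gain–loss ratio opportunity. They prove that the writer and the buyer agree at $\lambda^*$ when there is one period and one stock whose price always moves. They also give a two-period trinomial example with agreement and an irregular two-period example without it. This leaves a natural question. Does the agreement persist in the regular trees used in practice, with many periods, and if not, how large is the disagreement?

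We answer this question for frictionless trees with T independent, identically distributed steps in the Black–Scholes scaling and with non-zero drift. The critical level then grows like the exponential of a multiple of $\sqrt T$. We show that an explicit part of $\log\lambda$ acts as a budget of relative entropy, which a pricing measure can spend on changing the volatility. The budget is of order $\sqrt T$ even at $\lambda^*$, because the gain–loss constraint is tight only along exceptional paths. This produces a spread of order $T^{-1/4}$.

For instance, take one stock with drift $\mu>0$. Let its shock have variance $\sigma^2$, skewness $m_3$, kurtosis $m_4$ and largest value $\xi_{\max}$. The two critical prices of a call with any fixed strike have implied volatilities

$$\sigma\left(1\pm\sqrt{\frac{\mu\,(m_4-m_3^2-1)}{2\,\xi_{\max}}}\;T^{-1/4}\right)+O\!\left(\frac{\log T}{\sqrt T}\right).$$

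We obtain the leading term of the spread for any number of stocks and any Lipschitz European pay-off whenever $\log\lambda=o(T)$. For one stock and convex Lipschitz pay-offs we cover all $\lambda\ge\lambda^*$ at once.

Biagini and Pınar [2] show that the critical level is infinite in the Black–Scholes model with non-zero drift, so the limiting market gives no answer to our question. The closest asymptotic result we know is that of Dolinsky and Zhang [5]. For a symmetric trinomial tree without drift, they prove that exponential certainty equivalents with risk aversion proportional to T converge to a volatility control problem with an entropy penalty. They allow path-dependent claims, which we do not. Our criterion leads to a pathwise entropy constraint instead of a penalty. Moreover, the entropy per period vanishes at $\lambda^*$, so the spread appears only in a correction to the limit. Corrections expressed through the cash gamma occur in the work of Herrmann, Muhle-Karbe and Seifried [7] on penalized volatility uncertainty.

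We use several known ideas. Backward recursions for one-sided bounds on martingale densities appear in Rokhlin [12]. Delta hedging against a budget of realized variance is due to Bick [3] and Mykland [9]. Leaving an unlikely event unhedged is the principle of Föllmer and Leukert [6]. We also use the method of types [4] and Lindeberg's replacement argument.

Section 2 describes the market. Section 3 locates the critical level and shows how the entropy budget can be spent. Sections 4 and 5 treat the prices and hedges of convex claims on one stock, and Section 6 treats general claims on several stocks. The longer proofs are in the Appendix.

## 2. The scenario tree, martingale measures and gain–loss prices

Let $p$ be a probability with finite support $\Xi\subset\mathbb R^J$, and let ξ have law $p$. We assume that $\mathbb E_p[\xi]=0$ and that the covariance matrix Σ of ξ is positive definite. Fix a drift $\mu\in\mathbb R^J\setminus\{0\}$ and initial prices $Z_0\in(0,\infty)^J$. One unit of time is divided into T periods, and we write

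$$\varepsilon=T^{-1/2},\qquad \rho=\varepsilon\log T .$$

The scenarios $(\xi_1,\dots,\xi_T)\in\Xi^T$ have law $P=p^{\otimes T}$ and generate the filtration $(\mathscr F_t)$. The riskless asset is the numéraire, and the discounted stock prices satisfy

$$Z_t^j=Z_{t-1}^j(1+R_t^j),\qquad R_t=\varepsilon\xi_t+\varepsilon^2\mu .$$

All statements concern sufficiently large T. Constants $C$ may depend on the market and on the pay-off. Neither they nor the threshold for T depend on λ or on the martingale measure considered.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. Let $\mathscr H$ be the orthogonal complement of the affine functions of ξ, and let Π be the projection on $\mathscr H$.

A *density* is a function $z\ge0$ on Ξ with $\mathbb E_p[z]=1$. Its entropy $H(z)=\mathbb E_p[z\log z]$ is at most $\bar H=\log(1/\min p)$, since $z\le e^{\bar H}$. Writing $H(z)=\mathbb E_p[z\log z-z+1]$ and comparing integrands on $[0,e^{\bar H}]$ gives

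$$\frac{\|z-1\|^2}{C}\le H(z)\le\|z-1\|^2,\qquad \mathbb E_p[z\log^2z]\le CH(z),\qquad H(z)=\tfrac12\|z-1\|^2+O(\|z-1\|^3).\tag{1}$$

A density is *risk neutral* if $\mathbb E_p[z\xi]=-\varepsilon\mu$. The martingale measures, equivalent to $P$ or not, are given by $dQ/dP=\prod_t z_t(\xi_t)$, where each $z_t$ is a risk neutral density depending on $\xi_1,\dots,\xi_{t-1}$.

**Definition 1.** A final position $Y$ is *acceptable* at level $\lambda>1$ if $\mathbb E^P[Y^+]\ge\lambda\mathbb E^P[Y^-]$. The set $\mathscr Q(\lambda)$ consists of the martingale measures with $\max dQ/dP\le\lambda\min dQ/dP$. The *critical level* $\lambda_T^*$ is the least λ for which $\mathscr Q(\lambda)\neq\emptyset$.

By Theorem 2 of [11], the market has no λ gain–loss ratio opportunity exactly when $\lambda\ge\lambda_T^*$. Consider such a λ and a claim $f(Z_T)$. By Section 5 of [11], the least price at which the writer can reach an acceptable position, and the greatest price at which the buyer can, are

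$$F^w(\lambda)=\max_{Q\in\mathscr Q(\lambda)}\mathbb E^Q[f(Z_T)],\qquad F^b(\lambda)=\min_{Q\in\mathscr Q(\lambda)}\mathbb E^Q[f(Z_T)].$$

We also use the fact that the cost of superhedging a claim is its largest expectation under a martingale measure [8].

Two standard estimates are needed. Let $X_t=\log Z_t$ componentwise, and let $Z^*=\exp(\max_t|X_t|)$. Under any martingale measure the increments of $X$ are $O(\varepsilon)$ and have conditional mean $O(\varepsilon^2)$. The maximal Azuma–Hoeffding inequality therefore gives, for each $r>0$,

$$\mathbb E^Q[(Z^*)^r]\le C_r,\qquad \mathbb E^Q|X_t-X_k|^2\le C|t-k|/T.\tag{2}$$

Next, split $\{1,\dots,T\}$ into blocks $I_1,\dots,I_N$. Let $\hat z_i$ be the density with respect to $p$ of the empirical law of $(\xi_t)_{t\in I_i}$. A block has at most $(T+1)^{|\Xi|}$ possible empirical laws, and each has $P$-probability at most $e^{-|I_i|H(\hat z_i)}$ [4, Section 11.1]. Hence

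$$P\Big(\sum_i|I_i|H(\hat z_i)>x\Big)\le(T+1)^{N|\Xi|}e^{-x}.\tag{3}$$

## 3. The critical level and the entropy budget

The origin is interior to the convex hull of Ξ, so we may define

$$\alpha_\pm=\min\{a>0:\pm\mu/a\in\operatorname{conv}\Xi\},\qquad U=1+\varepsilon\alpha_+,\qquad L=1-\varepsilon\alpha_- .$$

For one stock with $\mu>0$, we have $\alpha_+=\mu/\max\Xi$ and $\alpha_-=\mu/|\min\Xi|$.

**Lemma 1.** *Every risk neutral density satisfies $\max z\ge U$ and $\min z\le L$. There are a constant $C_0$ and risk neutral densities $z^+\le U$ and $z^-\ge L$ with $|\log z^\pm|\le C_0\varepsilon$.*

**Proof.** Since $\mu\ne0$, we have $M=\max z>1$ and $m=\min z<1$. The probabilities $(M-z)p/(M-1)$ and $(z-m)p/(1-m)$ have means $\varepsilon\mu/(M-1)$ and $-\varepsilon\mu/(1-m)$. These means lie in $\operatorname{conv}\Xi$, which proves the first assertion. For the second, take probabilities $q^\pm$ on Ξ with means $\pm\mu/\alpha_\pm$, and put $z^+=U-\varepsilon\alpha_+q^+/p$ and $z^-=L+\varepsilon\alpha_-q^-/p$. □

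**Definition 2.** The *entropy budget* at level λ, and the budget per period, are

$$c=\log\lambda+T\log L,\qquad \kappa=\min\{c/T,\bar H\}.$$

**Theorem 1.** *We have*

$$0\le\log\lambda_T^*-T\log(U/L)\le2C_0\varepsilon,$$

*and hence $\log\lambda_T^*=(\alpha_++\alpha_-)\sqrt T+O(1)$. If $\lambda\ge\lambda_T^*$, then $\kappa\ge\log U$, and $dQ/dP\le e^c$ for every $Q\in\mathscr Q(\lambda)$. Some $Q^\circ\in\mathscr Q(\lambda_T^*)$ satisfies $|\log z_t|\le C\varepsilon$ for all $t$.*

**Proof.** Put $\ell_t=t\log L$ and $u_t=c-(T-t)\log U$, so that $u_T-\ell_T=\log\lambda$. An equivalent martingale measure lies in $\mathscr Q(\lambda)$ exactly when, for some constant $y_0$, the process

$$y_t=y_0+\sum_{k\le t}\log z_k(\xi_k)$$

ends in $[\ell_T,u_T]$ on every path. By Lemma 1 and backward induction, this forces

$$\ell_t\le y_t\le u_t,\qquad 0\le t\le T.\tag{4}$$

In particular $0\le y_0\le u_0=\log\lambda-T\log(U/L)$. This gives the lower bound on $\lambda_T^*$, the bound $\kappa\ge\log U$, and $dQ/dP=e^{y_T-y_0}\le e^c$.

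The intervals in (4) increase with $t$. Suppose that $y_t\in[\ell_t,u_t]$ and $u_t-\ell_t\ge2C_0\varepsilon$. Use $z^+$ in the next period if $y_t$ is in the upper half of the interval, and $z^-$ otherwise. In the first case $\ell_t\le y_{t+1}\le u_{t+1}$, and in the second $\ell_{t+1}\le y_{t+1}\le u_t$. This *safe rule* therefore maintains (4) until time T. It can be started at time 0 if $u_0\ge2C_0\varepsilon$, which proves the upper bound on $\lambda_T^*$.

Finally, take $\lambda=\lambda_T^*$ and $t^\circ=\lceil2C_0\varepsilon/\log(U/L)\rceil\le C$. Let $Q^\circ$ follow any member of $\mathscr Q(\lambda_T^*)$ until $t^\circ$, and the safe rule afterwards. For $t\le t^\circ$ both $\ell_t$ and $u_t$ are $O(\varepsilon)$, so (4) bounds the first $t^\circ$ densities as required. □

The next proposition is a converse to the bound $dQ/dP\le e^c$. After a short wait, entropy can be spent at the full rate κ, even when $\lambda=\lambda_T^*$. Put

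$$\tau=\big\lceil C_1\sqrt{T/\kappa}\,\log T\big\rceil,\qquad C_1=3\max\{1,\sqrt{\bar H}/\alpha_-\}.$$

Since $\log U\le\kappa\le\bar H$, we have $t^\circ\le\tau\le CT^{3/4}\log T$.

**Proposition 1.** *Let $\lambda\ge\lambda_T^*$. Let $Q'$ be a martingale measure that agrees with $Q^\circ$ on $\mathscr F_\tau$ and whose densities satisfy, on every path,*

$$z_t\ge1/T,\qquad \sum_{k=\tau+1}^tH(z_k)\le(t-\tau)\kappa\qquad(\tau<t\le T).\tag{5}$$

*Then some $Q\in\mathscr Q(\lambda)$ is within $C/T^2$ of $Q'$ in total variation.*

**Proof.** Define $y_t$ from the densities of $Q'$ and the constant $y_0\in[0,2C_0\varepsilon]$ belonging to $Q^\circ$. Then (4) holds up to time τ, because $u_t$ increases with λ. Let $Q$ follow $Q'$ until the first $t\ge\tau$ at which

$$y_t\notin[\ell_t+\log T,\;u_t-\log T],$$

and the safe rule from then on. Since $|\log z_t|\le\log T$, (4) still holds at this exit time. Hence $Q\in\mathscr Q(\lambda)$, and it remains to bound the $Q'$-probability of an exit.

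For $t\ge\tau$ we have $\ell_t\le-\tau\varepsilon\alpha_-\le-3\log T$. A lower exit thus requires the positive $Q'$-martingale $e^{y_0-y_t}$ to exceed $T^2$. This has probability at most $T^{-2}$.

For an upper exit, let $K_t=\sum_{k\le t}H(z_k)$. By (1), Theorem 1 and (5), $K_t\le C+(t-\tau)\kappa$ for $t\ge\tau$. Also $u_t\ge t\kappa$, because $u_t$ is affine in $t$ with $u_0\ge0$ and $u_T=c$. An upper exit therefore implies

$$y_t-y_0-K_t\ge\tau\kappa-\log T-C\ge2\sqrt{T\kappa}\,\log T.$$

Let $r=(T\kappa)^{-1/2}\le1$. The inequality $e^x\le1+x+Cx^2$ for $x\le\bar H$, together with (1), gives $\mathbb E_p[z^{1+r}]\le\exp((r+Cr^2)H(z))$. Consequently

$$\exp\big(r(y_t-y_0-K_t)-Cr^2K_t\big)$$

is a $Q'$-supermartingale starting at 1. Since $r^2K_t\le C$, it exceeds $T^2/C$ at an upper exit. This has probability at most $C/T^2$. □

**Example 1.** Let ξ take the values $-\sqrt3\sigma,\,0,\,\sqrt3\sigma$ with probabilities $1/6,\,2/3,\,1/6$. For $\sigma=0.2$ and $\mu=0.08$ we get $\alpha_\pm\approx0.231$. The lower bound $(U/L)^T$ for the critical level is about 1485 when $T=250$. Asymptotically, half of $\log\lambda_T^*$ is available as entropy budget.

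## 4. Convex claims on one stock: prices of writers and buyers

In Sections 4 and 5 we take $J=1$ and $\Sigma=\sigma^2$, and $f$ is convex and Lipschitz. With ζ standard normal, let

$$B(v)=\mathbb E\big[f(Z_0e^{\sqrt v\,\zeta-v/2})\big]$$

be the Black–Scholes price at variance $v$. It is non-decreasing, and $|B(v)-B(v')|\le C|\sqrt v-\sqrt{v'}|$ on bounded sets. Consider the one-period convex programs

$$v_+(\kappa)=\max\ \mathbb E_p[z\xi^2],\qquad v_-(\kappa)=\min\ \mathbb E_p[z\xi^2],$$

both taken over densities with $\mathbb E_p[z\xi]=0$ and $H(z)\le\kappa$. The functions $v_+-\sigma^2$ and $\sigma^2-v_-$ are concave and non-decreasing, and by (1) they lie between 0 and $C\sqrt\kappa$. They are therefore subadditive, and

$$|v_\pm(\kappa')-v_\pm(\kappa)|\le C\sqrt{|\kappa'-\kappa|}.\tag{6}$$

**Theorem 2.** *Let $J=1$ and let $f$ be convex and Lipschitz. For every $\lambda\ge\lambda_T^*$, with κ as in Definition 2,*

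$$|F^w(\lambda)-B(v_+(\kappa))|\le C\rho,\qquad |F^b(\lambda)-B(v_-(\kappa))|\le\frac{C\rho}{\sqrt{v_-(\kappa)+\rho}}.$$

Up to these errors, two linear programs with $|\Xi|^T$ scenarios reduce to two programs with $|\Xi|$ variables. The proof uses two lemmas. The first corrects the mean of a density within the same entropy bound.

**Lemma 2.** *Let $\log U\le\kappa'\le\bar H+1$ and $|m|\le\rho$. Let $z$ be a density with $H(z)\le\kappa'$ and $|\mathbb E_p[z\xi]|\le\rho$. Then there is a density $z'\ge1/T$ with $\mathbb E_p[z'\xi]=m$, $H(z')\le\kappa'$ and $\|z'-z\|\le C\rho$.*

**Proof.** For a constant $M$ put $s=M\rho/\sqrt{\kappa'}$, which lies in $[2/T,1]$ for large T. Let

$$a=\frac{m-(1-s)\mathbb E_p[z\xi]}{s},\qquad z_a=1+\frac{a\xi}{\sigma^2}.$$

Since $|a|\le2\sqrt{\kappa'}/M$, a large $M$ ensures $z_a\ge1/2$ and $H(z_a)\le\kappa'$. Take $z'=(1-s)z+sz_a$. It has mean $m$ and is at least $s/2$. Its entropy is at most $\kappa'$ by convexity, and $\|z'-z\|\le Cs\sqrt{\kappa'}\le C\rho$ by (1). □

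The second lemma is a discrete version of the hedge of [3,9], proved in the Appendix. Let $V_t=\varepsilon^2\sum_{k\le t}\xi_k^2$ be the realized variance.

**Lemma 3.** *For $0\le v\le1+\max_\Xi\xi^2$ there is a self-financing strategy $\theta^v$ with initial value $B(v)$ whose final value $Y^v$ satisfies $|Y^v-f(Z_T)|\le CZ^*$ and*

$$Y^v\ge f(Z_T)-C\rho Z^*\ \text{ on }\{V_T<v\},\qquad Y^v\le f(Z_T)+C\rho Z^*\ \text{ on }\{V_T\ge v\}.$$

**Proof of Theorem 2.** Take expectations in Lemma 3 and use (2). For every martingale measure $Q$,

$$B(v)-C\rho-C\sqrt{Q(V_T<v)}\le\mathbb E^Q[f(Z_T)]\le B(v)+C\rho+C\sqrt{Q(V_T\ge v)}.\tag{7}$$

We first bound the prices from outside. Let $\hat z$ be the empirical density of the whole path, so that $V_T=\mathbb E_p[\hat z\xi^2]$. Put $\kappa'=\kappa+(|\Xi|+2)\log(T+1)/T$ and

$$\mathscr E=\{H(\hat z)>\kappa'\},\qquad \mathscr E'=\{|\mathbb E_p[\hat z\xi]|>\rho\}.$$

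If $\kappa=\bar H$, then $\mathscr E$ is empty. Otherwise $c=T\kappa$ and (3) applies. In both cases

$$P(\mathscr E)\le e^{-c}T^{-2}.\tag{8}$$

By Theorem 1, $Q(\mathscr E)\le T^{-2}$ for $Q\in\mathscr Q(\lambda)$. By the Azuma–Hoeffding inequality, $Q(\mathscr E')\le CT^{-2}$ for every martingale measure. Lemma 2 with $m=0$, and (6), give a constant $C_2$ such that outside $\mathscr E\cup\mathscr E'$

$$\underline v\le V_T<\overline v,\qquad \underline v=(v_-(\kappa)-C_2\rho)^+,\quad\overline v=v_+(\kappa)+C_2\rho.\tag{9}$$

Now (7) yields $B(\underline v)-C\rho\le F^b\le F^w\le B(\overline v)+C\rho$.

We next show that these bounds are nearly attained. Apply Lemma 2, with entropy bound κ and $m=-\varepsilon\mu$, to an optimizer for $v_\pm=v_\pm(\kappa)$. Let $Q'$ follow $Q^\circ$ until τ and use the resulting density $z'$ in every later period. Then (5) holds.

Under $Q'$, the conditional mean of $\xi_t^2$ is $\sigma^2+O(\varepsilon)$ for $t\le\tau$ and $v_\pm+O(\rho)$ afterwards. Moreover

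$$(\tau/T)\,|v_\pm-\sigma^2|\le C\tau\sqrt\kappa/T\le C\rho.$$

The Azuma–Hoeffding inequality gives $Q'(|V_T-v_\pm|\ge C\rho)\le CT^{-2}$. By Proposition 1 the same estimate holds for some $Q\in\mathscr Q(\lambda)$. For this measure, (7) gives

$$B((v_\pm-C\rho)^+)-C\rho\le\mathbb E^Q[f(Z_T)]\le B(v_\pm+C\rho)+C\rho.$$

Changing $v$ by $O(\rho)$ changes $B(v)$ by $O(\rho/\sqrt{v+\rho})$. Since $v_-\le\sigma^2\le v_+$, the theorem follows. □

**Corollary 1.** *Under the assumptions of Theorem 2, let $m_k=\mathbb E_p[\xi^k]/\sigma^k$. Then $F^w(\lambda_T^*)$ and $F^b(\lambda_T^*)$ equal*

$$B(\sigma^2)\pm\sigma^2B'(\sigma^2)\sqrt{2\alpha_+(m_4-m_3^2-1)}\;T^{-1/4}+O(\rho).$$

*If $|\Xi|\ge3$ and $f$ is not affine, the spread at levels $\lambda_T\ge\lambda_T^*$ tends to zero if and only if $\log\lambda_T=o(T)$.*

**Proof.** A density with mean zero has the form $1+a$ with $a\in\mathscr H$, and its second moment is $\sigma^2+\langle a,\Pi\xi^2\rangle$. By (1),

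$$v_\pm(\kappa)=\sigma^2\pm\sqrt{2\kappa}\,\|\Pi\xi^2\|+O(\kappa),\qquad \|\Pi\xi^2\|^2=\sigma^4(m_4-m_3^2-1).$$

At the critical level $\kappa=\alpha_+\varepsilon+O(\varepsilon^2)$ by Theorem 1. Since $B$ is smooth near $\sigma^2$, the expansion follows.

Under the additional assumptions, $\Pi\xi^2\ne0$ and $B$ is strictly increasing. By Theorem 2 the spread then tends to zero exactly when $\kappa\to0$. □

**Example 2.** In the tree of Example 1, a mean-zero law with total mass $\pi$ on the outer branches has variance $3\sigma^2\pi$ and entropy

$$\pi\log(3\pi)+(1-\pi)\log\big(3(1-\pi)/2\big).$$

The buyer's variance reaches its no-arbitrage value 0 at $\kappa=\log(3/2)$. The writer's variance reaches $3\sigma^2$ at $\kappa=\log3$. At the critical level, the implied volatilities of a call are $0.2\pm0.096\,T^{-1/4}$ to leading order. Halving the spread thus takes about sixteen times as many trading dates.

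## 5. Hedging policies of writers and buyers

It is observed in [11] that the two sides of a trade may hedge differently even at a common price. We can now describe nearly optimal policies for both.

Let $x_-=-\mu/\alpha_-$. This is the end point of Ξ on the side opposite to the drift. Keeping the fraction $-1/(\varepsilon x_-+\varepsilon^2\mu)$ of wealth in the stock turns one unit of capital into

$$\Lambda=L^{-T}\prod_{t=1}^T(1-\xi_t/x_-)\ge0,\qquad \mathbb E^P[\Lambda]=L^{-T}=\lambda e^{-c}.$$

We call this strategy the *lottery*, since it loses its whole stake as soon as the shock $x_-$ occurs.

**Proposition 2.** *Under the assumptions of Theorem 2, let $\underline v$ and $\overline v$ be as in (9). The writer reaches an acceptable position at the price $B(\overline v)+C\rho$, and the buyer at the price $B(\underline v)-C\rho$, by combining:*

1. *the strategy $\theta^{\overline v}$ for the writer, or $-\theta^{\underline v}$ for the buyer;*
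2. *the lottery with stake $1/T$;*
3. *a superhedge, costing $O(\rho)$, of a residual claim that is the same for both sides.*

*These prices agree with $F^w(\lambda)$ and $F^b(\lambda)$ up to errors of the orders in Theorem 2.*

**Proof.** Let $D$ be the shortfall left by the first component. It equals $(f(Z_T)-Y^{\overline v})^+$ for the writer and $(Y^{\underline v}-f(Z_T))^+$ for the buyer. By Lemma 3 and (9), $D\le T\mathbf 1_{\mathscr E}+D'$, where

$$D'=C\rho Z^*+CZ^*\mathbf 1_{\mathscr E'}+(CZ^*-T)^+.$$

By (2) and the bound on $Q(\mathscr E')$, we have $\mathbb E^Q[D']\le C\rho$ for every martingale measure. Hence $D'$ can be superhedged at cost $C\rho$.

The combined final position satisfies $Y\ge\Lambda/T-T\mathbf 1_{\mathscr E}$. By (8),

$$\mathbb E^P[Y^+]-\lambda\mathbb E^P[Y^-]=\mathbb E^P[Y]-(\lambda-1)\mathbb E^P[Y^-]\ge\lambda e^{-c}/T-\lambda TP(\mathscr E)\ge0.$$

The last assertion follows from Theorem 2 and the continuity estimate for $B$. □

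Each side thus hedges against its own extreme variance. The losses that remain are offset, in the gain–loss criterion, by the expected pay-off of one small and highly leveraged bet.

## 6. Several stocks and general claims

We return to arbitrary $J$ and let $f$ be any Lipschitz function on $(0,\infty)^J$. Put $\varphi(x)=f(e^{x_1},\dots,e^{x_J})$. Let β be a Brownian motion with covariance Σ, let $d$ be the diagonal of Σ, and define

$$\bar X_s=X_0+\beta_s-sd/2,\qquad S_s\psi(x)=\mathbb E[\psi(x+\beta_s-sd/2)].$$

The Black–Scholes price of the claim is $F^{BS}=S_1\varphi(X_0)$. In logarithmic coordinates the cash gamma of ψ is the matrix $\Gamma\psi=(\partial_i\partial_j\psi-\mathbf 1_{i=j}\partial_i\psi)_{i,j}$. Set

$$\mathscr G\psi(x)=\Pi\big[\xi^\top\Gamma\psi(x)\,\xi\big],\qquad G_s=\mathscr GS_{1-s}\varphi(\bar X_s)\quad(0\le s<1).$$

The process $G$ is an $\mathscr H$-valued martingale. It is the part of the one-period gamma exposure that the traded assets do not span.

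**Definition 3.** The *spread coefficient* of the claim is

$$W(\varphi)=\frac12\sup_a\ \mathbb E\int_0^1\langle a_s,G_s\rangle\,ds.$$

The supremum is over $\mathscr H$-valued processes, progressively measurable in the filtration of β, with $\int_0^1\|a_s\|^2ds\le1$ almost surely.

Choosing $a_s=G_s/\|G_s\|$ (zero where $G_s=0$), and using the Cauchy–Schwarz inequality, we get

$$\frac12\int_0^1\mathbb E\|G_s\|\,ds\le W(\varphi)\le\frac12\Big(\int_0^1\mathbb E\|G_s\|^2ds\Big)^{1/2}.\tag{10}$$

The right side is finite by (A.3) below. The following theorem is proved in the Appendix.

**Theorem 3.** *Let $f$ be Lipschitz. Let $\lambda_T\ge\lambda_T^*$ satisfy $\log\lambda_T=o(T)$, and put $\delta=\sqrt{2(\log\lambda_T+T\log L)/T}$. Then*

$$F^w(\lambda_T)=F^{BS}+\delta W(\varphi)+o(\delta),\qquad F^b(\lambda_T)=F^{BS}-\delta W(\varphi)+o(\delta).$$

**Corollary 2.** *For every Lipschitz $f$,*

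$$\lim_{T\to\infty}T^{1/4}\big(F^w(\lambda_T^*)-F^b(\lambda_T^*)\big)=2\sqrt{2\alpha_+}\,W(\varphi).$$

*Suppose that no polynomial of degree two vanishes on Ξ, which for one stock means $|\Xi|\ge3$. Then the limit is positive unless $f$ is affine.*

**Proof.** By Theorem 1, $\delta\sim\sqrt{2\alpha_+}\,T^{-1/4}$ at the critical level. If $W(\varphi)=0$, then (10) and continuity give $\mathscr GS_s\varphi\equiv0$ for $0<s<1$. The condition on Ξ then gives $\Gamma S_s\varphi\equiv0$, so $S_s\varphi$ is affine in the prices. Letting $s\to0$ shows that $f$ is affine. □

In particular, the agreement found in the two-period trinomial example of [11] does not carry over to our trinomial trees. For each non-affine Lipschitz European claim it fails for all large T.

**Example 3.** Suppose that $G_s=M_sg$ for a fixed $g\in\mathscr H$ and a non-negative martingale $M$. For $s'<1$ and any admissible $a$,

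$$\mathbb E\int_0^{s'}\langle a_s,G_s\rangle\,ds=\mathbb E\Big[M_{s'}\int_0^{s'}\langle a_s,g\rangle\,ds\Big]\le M_0\|g\|.$$

Together with (10), this gives $W=\|G_0\|/2$. This case includes convex claims on one stock, in agreement with Corollary 1.

It also includes the exchange option $(Z_T^1-Z_T^2)^+$, whose value is convex and homogeneous of degree one, with $g=\Pi(\xi^1-\xi^2)^2$. Take $Z_0=(1,1)$ and independent symmetric shocks $\xi^j=\pm\sigma$. Then

$$\|g\|=2\sigma^2,\qquad M_0=\frac{e^{-\sigma^2/4}}{2\sigma\sqrt\pi},\qquad \alpha_+=\frac{\max_j|\mu^j|}{\sigma}.$$

The critical spread is therefore asymptotic to $e^{-\sigma^2/4}\sqrt{2\sigma\max_j|\mu^j|/\pi}\;T^{-1/4}$.

## 7. Conclusions

In frictionless multinomial trees with independent, identically distributed returns, Black–Scholes scaling and non-zero drift, the critical gain–loss prices of a Lipschitz European claim converge to the Black–Scholes price. Unless the spread coefficient vanishes, they differ for all large T, and their distance has exact order $T^{-1/4}$. For convex Lipschitz claims on one stock, two one-period entropy programs describe prices and hedges over the whole range of the gain–loss parameter.

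We have not determined whether the logarithm in the error bounds of Theorem 2 is necessary. For general pay-offs the spread coefficient is given by a control problem rather than a closed formula. Path-dependent claims and transaction costs are not covered.

## Appendix A

**Proof of Lemma 3.** Let $b(x,r)=\mathbb E[f(e^{x+\sqrt r\zeta-r/2})]$. Then $\partial_rb=(\partial_x^2b-\partial_xb)/2$. For bounded $r>0$, convexity and the Lipschitz property of $f$ give

$$0\le b(x,r)-f(e^x)\le Ce^x\sqrt r,\qquad |\partial_x^i\partial_r^jb|\le Ce^xr^{(1-i-2j)/2}\quad(1\le i+2j\le4).$$

Put $h=2\varepsilon^2\max_\Xi\xi^2$ and $r_t=v+h-V_t$. Let ν be the first time at which $V_t\ge v$, or T if there is none. In period $t\le\nu$, hold $\theta_t=\partial_xb(X_{t-1},r_{t-1})/Z_{t-1}$ shares. Afterwards hold $f'(Z_\nu)$ shares, where $f'$ is the right derivative.

For $t\le\nu$ we have $r_{t-1}\ge h$ and $r_t\ge r_{t-1}/2$. Apply Taylor's formula with $X_t-X_{t-1}=\log(1+R_t)$. The second-order terms combine into $\partial_rb\cdot(R_t^2-\varepsilon^2\xi_t^2)$, and so

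$$\big|b(X_t,r_t)-b(X_{t-1},r_{t-1})-\theta_t(Z_t-Z_{t-1})\big|\le CZ^*\varepsilon^3/r_{t-1}.$$

If $\xi_t\ne0$, then $\varepsilon^2\le C(r_{t-1}-r_t)$, and this error is at most $CZ^*\varepsilon\log(r_{t-1}/r_t)$. If $\xi_t=0$, then $r_t=r_{t-1}$ and $R_t=\varepsilon^2\mu$, and the error is in fact at most $CZ^*\varepsilon^4h^{-1/2}\le CZ^*\varepsilon^3$.

Sum these errors, using $r_\nu\ge h/2$ and $B(v+h)-B(v)\le C\varepsilon$. The wealth at time ν is $b(X_\nu,r_\nu)+O(\rho Z^*)$. This implies $|Y^v-f(Z_T)|\le CZ^*$.

On $\{V_T<v\}$ we have $\nu=T$ and $b(X_T,r_T)\ge f(Z_T)$. On $\{V_T\ge v\}$ we have $r_\nu\le h$, so $b(X_\nu,r_\nu)\le f(Z_\nu)+C\varepsilon Z^*$. Convexity gives $f(Z_\nu)+f'(Z_\nu)(Z_T-Z_\nu)\le f(Z_T)$, which completes the proof. □

**Proof of Theorem 3.** Since $W(-\varphi)=W(\varphi)$, it suffices to treat the writer. We have $\delta\to0$, $\delta\ge T^{-1/4}/C$ and, for large T, $c=T\kappa=T\delta^2/2$. In this proof, $C$ depends only on the market, and $C_\varphi$ may also depend on φ.

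Write $[\psi]_r=\sup_xe^{-r|x|}|\psi(x)|$ for $r\in\{1,2\}$. Derivatives commute with $S_s$, and differentiating the Gaussian kernel gives $[D^iS_s\psi]_r\le C_is^{-i/2}[\psi]_r$ for $0<s\le3$. We prove the theorem for all locally Lipschitz φ with $[\varphi]_1+[D\varphi]_1<\infty$. This class contains the functions in the statement, and also $C_c^\infty$.

*Step 1: an expansion.* Let $Q$ be a martingale measure and put $e_k=\Pi z_k$, so that

$$z_k=1-\varepsilon\mu^\top\Sigma^{-1}\xi+e_k.$$

Let ψ be smooth with $[D^i\psi]_r<\infty$ for $i\le3$. Fix $t'\le t$ and put $\psi_k=S_{(t-k)/T}\psi$. Then

$$\mathbb E^Q[\psi(X_t)\mid\mathscr F_{t'}]-\psi_{t'}(X_{t'})=\mathbb E^Q\Big[\sum_{k=t'+1}^t\Big(\frac{\langle e_k,\mathscr G\psi_k(X_{k-1})\rangle}{2T}+\mathrm{err}_k\Big)\Bigm|\mathscr F_{t'}\Big],\tag{A.1}$$

where $|\mathrm{err}_k|\le C\varepsilon^3(Z^*)^r\max_{1\le i\le3}[D^i\psi_k]_r$.

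Indeed, up to errors of this size, Taylor's formula at $X_{k-1}$ gives

$$\psi_k(X_k)=\psi_k+D\psi_k\cdot R_k+\tfrac12\varepsilon^2\xi_k^\top\Gamma\psi_k\xi_k,\qquad \psi_{k-1}=\psi_k+\tfrac12\varepsilon^2\mathbb E_p[\xi^\top\Gamma\psi_k\xi].$$

Subtract, take conditional expectations and sum over $k$. The return $R_k$ has conditional mean zero, and the term $\varepsilon\mu^\top\Sigma^{-1}\xi$ in $z_k$ contributes only to the error. This proves (A.1).

For $Q\in\mathscr Q(\lambda_T)$, Theorem 1 gives $\sum_k\mathbb E^Q[H(z_k)]=\mathbb E^Q[\log dQ/dP]\le c$. By (1),

$$\frac1T\sum_{k=1}^T\mathbb E^Q\|e_k\|^2\le C\delta^2.\tag{A.2}$$

We also need a Gaussian estimate. For $0\le s<\vartheta\le2$, let $m_\vartheta(s)=\mathbb E\|\mathscr GS_{\vartheta-s}\varphi(\bar X_s)\|^2$. As the second moment of a martingale, it is non-decreasing in $s$. Itô's isometry and Jensen's inequality, applied to the martingale $DS_{\vartheta-s}\varphi(\bar X_s)$, give

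$$\int_0^\vartheta m_\vartheta(s)\,ds\le C\,\mathbb E|D\varphi(\bar X_\vartheta)|^2.\tag{A.3}$$

*Step 2: reduction to smooth pay-offs.* Put $\|\varphi\|_*=(\mathbb E|D\varphi(\bar X_1)|^2)^{1/2}$. We claim that

$$\limsup_{T\to\infty}\ \sup_{Q\in\mathscr Q(\lambda_T)}\delta^{-1}\big|\mathbb E^Q[\varphi(X_T)]-S_1\varphi(X_0)\big|\le C\|\varphi\|_*.\tag{A.4}$$

All estimates in this step are uniform in $Q\in\mathscr Q(\lambda_T)$.

Suppose first that $1/T\le h\le2$ and $[D^i\psi]_r\le h^{-i/2}$ for $0\le i\le3$. Then $[D^iS_s\psi]_r\le C(h+s)^{-i/2}$. By (A.1), (A.2), (2) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E^Q[\psi(X_t)]-S_{t/T}\psi(X_0)\big|\le C\delta/\sqrt h\qquad(t\le T).\tag{A.5}$$

Now fix $M\ge1$ and put $h=M^2\delta^2$ and $h_k=h+(T-k)/T$. Apply (A.1) to $\psi=S_h\varphi$ with $t'=0$ and $t=T$. Here $[D^i\psi_k]_1\le C_\varphi h_k^{(1-i)/2}$ for $1\le i\le5$. The errors therefore sum to at most $C_\varphi\varepsilon\log T=o(\delta)$ in expectation.

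The function $\chi_k=\|\mathscr G\psi_k\|^2$ satisfies $[D^i\chi_k]_2\le C_\varphi h_k^{-1-i/2}$ for $0\le i\le3$. With $\vartheta=1+h-1/T\ge1$, (A.5) gives

$$\mathbb E^Q[\chi_k(X_{k-1})]\le m_\vartheta\big((k-1)/T\big)+C_\varphi\delta h_k^{-3/2}.$$

By the monotonicity of $m_\vartheta$ and (A.3), the average of the right side over $k$ is at most $C\|\varphi\|_*^2+C_\varphi/M+o(1)$. Also $S_{1+h}\varphi(X_0)=S_1\varphi(X_0)+O(h)$. Using (A.2) and the Cauchy–Schwarz inequality in (A.1), we obtain

$$\delta^{-1}\big|\mathbb E^Q[S_h\varphi(X_T)]-S_1\varphi(X_0)\big|\le C\big(\|\varphi\|_*^2+C_\varphi/M\big)^{1/2}+o(1).\tag{A.6}$$

To remove the smoothing, fix $M'\ge1$ and set

$$\omega(x)=\delta^{-1}\max_{|y-x|\le M'\delta}|\varphi(y)-S_h\varphi(y)|.$$

For large T we have $[\omega]_1\le C_\varphi M$. Moreover $\omega(x)\to0$ at each point where φ is differentiable, because $S_h$ changes an affine function only by $O(h)=o(\delta)$. By Rademacher's theorem this holds almost everywhere.

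The kernel of $S_{(M'\delta)^2}$ gives mass at least $1/C$ to the ball of radius $M'\delta$ about its starting point. Hence $|\varphi-S_h\varphi|\le C\delta\,S_{(M'\delta)^2}\omega$, and (A.5) yields

$$\delta^{-1}\mathbb E^Q\big[|\varphi-S_h\varphi|(X_T)\big]\le C\,S_{1+(M'\delta)^2}\omega(X_0)+C_\varphi M/M'.$$

The first term tends to zero by dominated convergence. Combine this with (A.6), and let T, $M'$ and $M$ tend to infinity in that order. This proves (A.4).

By (10) and (A.3), $W$ is a seminorm with $W(\varphi)\le C\|\varphi\|_*$. Truncation and mollification approximate φ in $\|\cdot\|_*$ by functions in $C_c^\infty$. Applying (A.4) to the approximation error, we see that it suffices to prove the theorem for $\varphi\in C_c^\infty$.

*Step 3: division into blocks.* Let $\varphi\in C_c^\infty$. Then $g(s,x)=\mathscr GS_{1-s}\varphi(x)$ is bounded and Lipschitz on $[0,1]\times\mathbb R^J$, and $G$ is a bounded martingale on $[0,1]$.

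Fix $N$, and put $t_i=\lfloor iT/N\rfloor$ and $I_i=\{t_{i-1}+1,\dots,t_i\}$. Consider any sequence of martingale measures satisfying (A.2). By (A.1), (2) and the Cauchy–Schwarz inequality,

$$\frac{\mathbb E^Q[\varphi(X_T)]-F^{BS}}{\delta}=\frac1{2T\delta}\sum_{i=1}^N\mathbb E^Q\Big\langle\sum_{k\in I_i}e_k,\ g(j/N,X_{t_j})\Big\rangle+O(N^{-1/2})+o(1).\tag{A.7}$$

Here we may take either $j=i$ or $j=i-1$. The constant in $O(N^{-1/2})$ does not depend on $N$, and $o(1)$ refers to $T\to\infty$ with $N$ fixed. Similarly, (A.1) gives, for every $\psi\in C_c^\infty$,

$$\mathbb E^Q\big|\mathbb E^Q[\psi(X_{t_i})\mid\mathscr F_{t_{i-1}}]-S_{1/N}\psi(X_{t_{i-1}})\big|\to0.\tag{A.8}$$

*Step 4: the upper bound.* Let $Q\in\mathscr Q(\lambda_T)$ attain $F^w$. Pass to a subsequence along which $(F^w-F^{BS})/\delta$ tends to its upper limit. Let $\hat z_i$ be the empirical density of block $I_i$, and put $a_i=\Pi\hat z_i/\delta$.

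The difference $|I_i|\hat z_i-\sum_{k\in I_i}z_k$ is a sum of bounded $Q$-martingale differences, so its mean square is $O(T)$. Since $\varepsilon=o(\delta)$, the main term of (A.7) with $j=i$ equals

$$\frac1{2N}\sum_{i=1}^N\mathbb E^Q\langle a_i,g(i/N,X_{t_i})\rangle+o(1).$$

By (3) and $dQ/dP\le e^c$, outside an event of $Q$-probability at most $1/T$ we have

$$\sum_i|I_i|H(\hat z_i)\le c+(N|\Xi|+1)\log(T+1)=(1+o(1))\,T\delta^2/2.$$

By (1), this implies $\sum_i\|a_i\|^2\le N+o(1)$. On the exceptional event $\|a_i\|\le C/\delta$. Hence the $a_i$ are bounded in mean square.

Along a further subsequence, $(X_{t_i},a_i)_{i\le N}$ converges in law, and the expectations above converge. In the limit $\sum_i\|a_i\|^2\le N$ almost surely. By (A.8), the first components of the limit have the law of $(\bar X_{i/N})_{i\le N}$, and their increments after stage $i$ are independent of all components up to stage $i$.

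Let $\bar a_i$ be the conditional expectation of the limiting $a_i$ given $\bar X_{1/N},\dots,\bar X_1$. By the independence just noted, it depends only on $\bar X_{1/N},\dots,\bar X_{i/N}$. By Jensen's inequality, $\sum_i\|\bar a_i\|^2\le N$.

Consider the control equal to 0 on $[0,1/N]$ and to $\bar a_i$ on $(i/N,(i+1)/N]$ for $1\le i<N$. It is admissible in Definition 3. Since $G$ is a martingale,

$$\frac1{2N}\sum_{i<N}\mathbb E\langle\bar a_i,G_{i/N}\rangle\le W(\varphi).$$

The omitted term $i=N$ is $O(N^{-1/2})$. Letting $N\to\infty$ gives $\limsup\,(F^w-F^{BS})/\delta\le W(\varphi)$.

*Step 5: postponing expenditure.* Condition (5) releases the budget only gradually, whereas Definition 3 allows it to be spent at once. We show that this makes no difference. Fix $\eta\in(0,1)$. For every large $N$ we construct continuous $\mathscr H$-valued functions $A_i$ of $(\bar X_{1/N},\dots,\bar X_{(i-1)/N})$ such that

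$$\sum_{j\le i}\|A_j\|^2\le i\ \text{ everywhere}\quad(1\le i\le N),\qquad \frac1{2N}\sum_{i=1}^N\mathbb E\langle A_i,G_{(i-1)/N}\rangle\ge W(\varphi)-\eta.\tag{A.9}$$

Since $G$ is a martingale, the last sum equals $\mathbb E\langle\sum_iA_i,G_1\rangle$, so it depends only on $\sum_iA_i$.

Take a control $a$ that is within $\eta/2$ of optimal. Put $A_1=0$ and $A_i=N\int_{(i-2)/N}^{(i-1)/N}a_s\,ds$ for $i\ge2$. Then $\sum_i\|A_i\|^2\le N$, and the value lost is $O(N^{-1/2})$. Conditioning on $\bar X_{1/N},\dots,\bar X_1$, as in Step 4, preserves the bound and the value. It also gives each $A_i$ the required arguments.

Approximate the $A_i$ almost surely by continuous functions. Then, for $i=1,\dots,N$ in turn, project $A_i$ on the centered ball of radius $(N-\sum_{j<i}\|A_j\|^2)^{1/2}$. This operation is continuous and leaves unchanged any sequence that already obeys the total bound. By bounded convergence, we obtain continuous $A_i$ that satisfy the second inequality in (A.9), with $\sum_i\|A_i\|^2\le N$ everywhere.

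Now perform the following operation for $i=1,\dots,N-1$ in turn. Put

$$n=N-i+1,\qquad \gamma=\Big(\frac{N-\sum_{j<i}\|A_j\|^2}{n}\Big)^{1/2}.$$

Project $A_i$ on the centered ball of radius γ, and divide the removed vector equally among the $n-1$ later terms. This preserves continuity, the permitted arguments and the sum $\sum_jA_j$.

It also preserves the total bound. If $\|A_i\|=x>\gamma$ before the projection, then afterwards

$$\Big(\sum_{j>i}\|A_j\|^2\Big)^{1/2}\le\sqrt{n\gamma^2-x^2}+\frac{x-\gamma}{\sqrt{n-1}}\le\gamma\sqrt{n-1}.$$

The last inequality is the Cauchy–Schwarz bound $\sqrt{n-1}\sqrt{n\gamma^2-x^2}+x\le n\gamma$.

After the operation $\|A_i\|\le\gamma$, so γ does not decrease from one stage to the next. It starts at 1. The inequality $\gamma\ge1$ at stage $i+1$ says exactly that $\sum_{j\le i}\|A_j\|^2\le i$. This proves (A.9).

*Step 6: the lower bound.* Let $Q'$ follow $Q^\circ$ until τ. For $k>\tau$ with $k\in I_i$, let it use the risk neutral density

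$$z_k=1-\varepsilon\mu^\top\Sigma^{-1}\xi+(1-\eta)\,\delta\,A_i(X_{t_1},\dots,X_{t_{i-1}}).$$

For large T we have $z_k\ge1/2$ and $\tau<t_1$. By (1), uniformly over paths,

$$H(z_k)\le\kappa\big((1-\eta)^2\|A_i\|^2+o(1)\big).$$

For $t\le t_1$, (5) holds term by term, since $\|A_1\|\le1$. For $t>t_1$, linear interpolation of the bounds in (A.9) gives

$$\sum_{k=\tau+1}^tH(z_k)\le\kappa\big((1-\eta)^2t+o(T)\big)\le\kappa(t-\tau),$$

because $t\ge T/N$ and $\tau=o(T)$. Thus (5) holds. It follows that $Q'$ also satisfies (A.2), with a constant independent of $N$.

By (A.8), $(X_{t_i})_{i\le N}$ converges in law under $Q'$ to $(\bar X_{i/N})_{i\le N}$. Apply (A.7) with $j=i-1$. The first τ periods change its main term by $o(1)$, so (A.9) gives

$$\liminf_{T\to\infty}\frac{\mathbb E^{Q'}[\varphi(X_T)]-F^{BS}}{\delta}\ge(1-\eta)(W(\varphi)-\eta)-C_\varphi N^{-1/2}.$$

By Proposition 1, $F^w\ge\mathbb E^{Q'}[\varphi(X_T)]-C_\varphi T^{-2}$. Letting $N\to\infty$ and then $\eta\to0$ completes the proof. □
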